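# A scalar lower bound of order $N^{-20/11}$ for gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test predetermined real stepsize schedules on scalar convex functions whose derivatives are self-similar staircases. For every schedule of length $N$, one of these 1-smooth functions has last-iterate error at least $10^{-8}N^{-20/11}$, from an initial point within distance one of its minimizer. This bound holds in every dimension and improves by a power of $N$ the order $N^{-2}$ that Bell obtained from quadratic and Huber tests. For condition numbers $\kappa\ge5\cdot10^6$, the same functions show that a predetermined schedule needs $\Omega(\kappa^{11/20}\log(1/\varepsilon))$ steps to contract the distance to the minimizer by a factor $\varepsilon$. We also prove that no infinite predetermined schedule has worst-case last-iterate error $o(N^{-40/31})$ on the line. The optimal scalar exponents are not determined here.

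## 1 The lower bound and its exponent

Let $\mathcal F_d$ be the class of convex functions on $\mathbb R^d$ that have a minimizer and a 1-Lipschitz gradient. A schedule $h\in\mathbb R^N$, fixed independently of $f$ and $x_0$, generates the iterates $x_j=x_{j-1}-h_j\nabla f(x_{j-1})$. Write

$$
W_{N,d}(h)=\sup_{\substack{f\in\mathcal F_d,\ x_*\in\arg\min f\\ \|x_0-x_*\|\le1}}\bigl(f(x_N)-f(x_*)\bigr),\qquad V_{N,d}=\inf_{h\in\mathbb R^N}W_{N,d}(h).\tag{1}
$$

Bell [3, Theorem 1.1 and Corollary 1.2] determines the best lower bound $E_N$ available from scalar quadratics and from Huber trajectories that stay in an affine region. These tests go back to Drori and Teboulle [4]. The result is

$$
V_{N,d}\ge E_N\quad(d\ge1),\qquad N^2E_N\to0.30419\ldots.\tag{2}
$$

Bounds of larger order are known when the dimension may grow with $N$. Ma and Chen [9] gave the first, and Ye and Liu [11] reached the silver exponent $\log_2(1+\sqrt2)$ for nonnegative schedules, up to a subpolynomial factor. Jeong and Hong [6, Theorem 1.1] proved $\sup_dV_{N,d}\ge cN^{-\log_2(1+\sqrt2)}$, which matches the schedule of Altschuler and Parrilo [1]. These theorems do not bound $V_{N,1}$, for which (2) is the best earlier lower bound we know.

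We use the following tests. Put $\sigma=0.999$ and $\beta=6\sigma$. Let $g:[0,\infty)\to[0,\infty)$ be affine on $[1,\beta]$ and on $[\beta,6]$, with

$$
g(1)=\sigma,\qquad g(\beta)=1,\qquad g(6x)=6g(x)\quad(x\ge0).\tag{3}
$$

For a *shift* $\theta\in[0,1)$ and a *curvature* $\lambda\in(0,10^{-3}]$, define

$$
g_\theta(x)=\begin{cases}g(x),&x\ge0,\\-6^\theta g(6^{-\theta}|x|),&x<0,\end{cases}\qquad f_{\lambda,\theta}(x)=\lambda\int_0^xg_\theta(y)\,dy.\tag{4}
$$

Each $f_{\lambda,\theta}$ belongs to $\mathcal F_1$ and has minimum value zero at the origin (Lemma 2.1).

**Theorem 1.1.** *For every $N\ge1$ and $h\in\mathbb R^N$, there are a function $f_{\lambda,\theta}$ and an initial point $x_0\in(0,1]$ for which $f_{\lambda,\theta}(x_N)\ge10^{-8}N^{-20/11}$. Hence*

$$
V_{N,d}\ge10^{-8}N^{-20/11}\qquad(N,d\ge1).\tag{5}
$$

Thus $V_{N,d}/E_N=\Omega(N^{2/11})$ uniformly in $d$, and there is no dimension in which predetermined stepsizes attain the rate $O(N^{-2})$. The improvement is in the order: because of its small constant, (5) exceeds (2) only for very large $N$. We do not claim that $20/11$ is optimal, and in unrestricted dimension the bound of [6] is stronger.

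The tests are strongly convex, so they also limit linear convergence. Let $\mathcal F_{d,\kappa}$ consist of the $1/\kappa$-strongly convex members of $\mathcal F_d$, and put $\kappa_0=5\cdot10^6$.

**Theorem 1.2.** *Let $\kappa\ge\kappa_0$.*

*(i) Let $d\ge1$ and $0<\varepsilon<1$. If $h\in\mathbb R^N$ guarantees $\|x_N-x_*\|\le\varepsilon\|x_0-x_*\|$ for all $f\in\mathcal F_{d,\kappa}$ and all $x_0$, then*

$$
N\ge\tfrac14(\kappa/\kappa_0)^{11/20}\log(1/\varepsilon).\tag{6}
$$

*(ii) For every infinite real schedule, there are a single $f\in\mathcal F_{1,\kappa}$, minimized at zero, and a single $x_0\in[1/6,1]$ such that*

$$
\limsup_{N\to\infty}|x_N|^{1/N}\ge\exp\bigl(-4(\kappa_0/\kappa)^{11/20}\bigr).\tag{7}
$$

Altschuler and Parrilo [2, Theorem 1.2] study independent random steps whose reciprocals have the arcsine distribution. On each fixed separable $f\in\mathcal F_{d,\kappa}$, from each fixed $x_0\ne x_*$, these steps almost surely give the asymptotic contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $\kappa$, (7) shows that no deterministic sequence attains this factor for all functions and initial points, even on the line.

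Our last result concerns schedules that do not depend on the horizon. Tsai, Fatkhullin, Zhang and He [10, Theorem 1.1] use scalar tests to exclude the rate $o(N^{-4/3})$ for positive schedules. We lower the exponent to $40/31=1.2903\ldots$ and allow steps of either sign.

**Theorem 1.3.** *Every infinite real schedule satisfies*

$$
\limsup_{N\to\infty}N^{40/31}\,W_{N,1}(h_1,\dots,h_N)>0.\tag{8}
$$

The proofs combine many overshoots on one scalar function. A single overshoot is used by Kornowski and Shamir [7] and in [10]. As in [6], we cut the schedule at its long steps, work backward between them, and average over the threshold. On the line, however, later overshoots return to regions where the gradient has already been fixed. We therefore prescribe the gradient at all scales in advance and follow an interval of initial points. The shift between the two half-lines controls the cost of reusing these scales.

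Sections 2 and 3 estimate the image of an interval at a fixed curvature. Section 4 averages over the curvature and proves Theorem 1.1. Sections 5 and 6 prove Theorems 1.2 and 1.3. Section 7 verifies by hand the one integral inequality that the argument needs.

## 2 The staircase and its short steps

**Lemma 2.1.** *The function $f_{\lambda,\theta}$ has a 1-Lipschitz derivative and is $\lambda/5000$-strongly convex. Moreover,*

$$
f_{\lambda,\theta}(x)\ge\lambda x^2/12.\tag{9}
$$

*Proof.* The slopes of $g$ on $[1,\beta]$ and $[\beta,6]$ are $1/4994$ and $4994/6$. By (3) and (4), $g_\theta$ is continuous and has only these two slopes away from its breakpoints and the origin. All its difference quotients therefore lie in $[1/5000,1000]$, which gives the first two assertions.

The inequality $g(x)\ge x/6$ holds at $1$, $\beta$ and $6$. It extends to $[1,6]$ by linear interpolation and to all $x\ge0$ by scaling. Integration gives (9). $\square$

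Call the points $6^k$ and $-6^{k+\theta}$, $k\in\mathbb Z$, the *corners*. Every corner $z$ satisfies

$$
g_\theta(yz)=g(y)z\qquad(y\ge0).\tag{10}
$$

In terms of the normalized step $u=\lambda h_i$, an update on $f_{\lambda,\theta}$ is the map

$$
T_u(x)=x-ug_\theta(x).
$$

The step is *short* if $u\le2$ and *long* if $u>2$. In particular, negative steps are short.

We write $[0,z]$ for the segment joining $0$ and $z$, whatever the sign of $z$. A list of steps with composite map $T$ *carries $z$ to $w$* if $w\in T([0,z])$. Since $T$ is continuous and fixes zero, this is equivalent to

$$
[0,w]\subseteq T([0,z]).\tag{11}
$$

The relation is therefore transitive under concatenation of lists. It persists if $z$ is moved away from zero, or $w$ toward zero, without a change of sign.

Each step will be assigned the score

$$
\ell(u)=\begin{cases}-\dfrac9{20}u_+-\dfrac38\Bigl(u-\dfrac65\Bigr)_+,&u\le2,\\[2mm] \log(u-1)-\dfrac{23}{20},&u>2,\end{cases}\tag{12}
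$$

where $u_+=\max(u,0)$. We will use the numerical bounds

$$
\log6<1.792,\qquad\log(20/9)<0.8,\qquad\log(5/3)<0.511.\tag{13}
$$

Each follows by evaluating the degree-eight Taylor polynomial of the exponential at its right side.

**Lemma 2.2** (Runs of short steps). *Let $n\ge0$ and $u_1,\dots,u_n\le2$. There is a number $P>0$, depending only on these steps, with*

$$
\log P\le\frac14-\sum_{i=1}^n\ell(u_i),\tag{14}
$$

*such that the steps carry $Pz$ to $z$ for every shift $\theta$ and every corner $z$.*

*Proof.* Starting from $(k_n,y_n)=(0,1)$, define pairs backward. With $u=(u_i)_+$, set

$$
(k_{i-1},y_{i-1})=\begin{cases}(k_i,\ y_i+u),&y_i+u\le\beta,\\(k_i+1,\ y_i/6+u),&y_i+u>\beta.\end{cases}\tag{15}
$$

Every $y_i$ lies in $(0,\beta]$, because $\beta/6+2<\beta$. Put $p_i=6^{k_i}y_i$. Monotonicity of $g$ and (3) give $0<g(p_i)\le6^{k_i}$. In both cases of (15),

$$
p_{i-1}-u_ig(p_{i-1})\ge p_{i-1}-u\,6^{k_{i-1}}=p_i.
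$$

By (10), step $i$ carries $p_{i-1}z$ to $p_iz$. Since $p_n=1$, the whole run carries $Pz$ to $z$ with $P=p_0$.

To estimate $P$, let

$$
\Phi_i=k_i\log6+\tfrac9{20}(y_i-1).
$$

In the first case of (15), $\Phi_{i-1}-\Phi_i=9u/20$. In the second, we have $y_i>\beta-u$, and $\log6<1.79775=\frac38(\beta-\frac65)$. Hence

$$
\Phi_{i-1}-\Phi_i=\log6+\frac9{20}u-\frac38y_i<\frac9{20}u+\frac38\Bigl(u-\frac65\Bigr).
$$

Either difference is at most $-\ell(u_i)$. As $\Phi_n=0$, it follows that $\Phi_0\le-\sum_i\ell(u_i)$.

Finally, the tangent to the logarithm at $20/9$ gives

$$
\log y\le\frac9{20}y-1+\log\frac{20}9<\frac9{20}(y-1)+\frac14\qquad(y>0).
$$

Thus $\log P\le\Phi_0+1/4$, which proves (14). $\square$

## 3 Long steps and averaging over the shift

A long step sends a corner across the origin. To continue, we round its image down to a point from which the next run of short steps reaches a corner. For a given shift, this rounding can lose almost a factor of $6$. Because the number $P$ in Lemma 2.2 is independent of the shift, the mean logarithmic loss is only $\frac12\log6$. Random shifts of a geometric grid are a familiar device in approximation algorithms; see, for example, Goemans and Kleinberg [5].

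**Proposition 3.1.** *Fix $h\in\mathbb R^N$, a curvature $\lambda$, and a sign $s\in\{-1,1\}$. There are a sign $s'$ and a function $\xi:[0,1)\to[-N,N]$ with $\int_0^1\xi(\theta)\,d\theta=0$ that have the following property. For every $\theta$ and every $z$ of sign $s$, the schedule on $f_{\lambda,\theta}$ carries $z$ to*

$$
\frac{s'|z|}8\exp\Bigl(\sum_{i=1}^N\ell(\lambda h_i)+\xi(\theta)\Bigr).\tag{16}
$$

*The sign $s'$ is a Borel function of $\lambda$, and $\xi$ is jointly Borel in $(\lambda,\theta)$.*

*Proof.* Let $v_1,\dots,v_m$ be the long steps among the $\lambda h_i$, in their order of occurrence. They separate $m+1$ runs of short steps, some possibly empty. Let $P_0,\dots,P_m$ be the numbers that Lemma 2.2 assigns to these runs, and put

$$
X_j=\log_6\frac{\sigma v_j-1}{P_j}\qquad(1\le j\le m).
$$

None of these quantities depends on $\theta$ or $z$.

Choose the corner $z_0$ of sign $s$ with largest modulus subject to $P_0|z_0|\le|z|$. Then $|z_0|>|z|/(6P_0)$, and the initial run carries $z$ to $z_0$. For $j\ge1$, choose the corner $z_j$ of sign $(-1)^js$ with largest modulus subject to

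$$
P_j|z_j|\le(\sigma v_j-1)|z_{j-1}|.
$$

Equation (10) gives $T_{v_j}(z_{j-1})=-(\sigma v_j-1)z_{j-1}$. Thus $v_j$ carries $z_{j-1}$ to $P_jz_j$, and the following run carries $P_jz_j$ to $z_j$. By transitivity, the full schedule carries $z$ to $z_m$.

If $z_{j-1}=6^k$, then $\log_6|z_j|=\theta+\lfloor k+X_j-\theta\rfloor$. If $z_{j-1}=-6^{k+\theta}$, then $\log_6|z_j|=\lfloor k+\theta+X_j\rfloor$. With braces denoting the fractional part, both cases read

$$
\log_6\frac{|z_j|}{|z_{j-1}|}=X_j-\{X_j+(-1)^js\theta\}.\tag{17}
$$

Define

$$
s'=(-1)^ms,\qquad\xi(\theta)=(\log6)\sum_{j=1}^m\Bigl(\frac12-\{X_j+(-1)^js\theta\}\Bigr).
$$

Each summand has integral zero, and $|\xi|\le\frac m2\log6\le N$. Summing (17) gives

$$
\log\frac{|z_m|}{|z|}\ge-\log6-\log P_0+\sum_{j=1}^m\Bigl(\log(\sigma v_j-1)-\log P_j-\frac12\log6\Bigr)+\xi(\theta).\tag{18}
$$

For $v>2$, one has $\sigma v-1\ge0.998(v-1)$. Since $-\log0.998<0.003$, (13) yields

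$$
\log(\sigma v-1)-\frac14-\frac12\log6>\log(v-1)-1.149>\ell(v).
$$

Apply (14) to every $P_j$ in (18), and use $\frac14+\log6<\log8$. The result is

$$
\log\frac{|z_m|}{|z|}\ge-\log8+\sum_{i=1}^N\ell(\lambda h_i)+\xi(\theta).
$$

The point (16) therefore lies in $[0,z_m]$, as required. Measurability holds because $s'$ and $\xi$ are built from finitely many comparisons and Borel operations. $\square$

## 4 Averaging over the curvature and the gradient-descent lower bound

Put $a=11/20$. Section 7 proves that

$$
J:=\int_0^\infty\ell(u)u^{-1-a}\,du>0.\tag{19}
$$

This is where the staircase improves on quadratics. Their score is $\log|1-u|$, for which the corresponding integral equals $(\pi/a)\cot(\pi a)$ and is negative whenever $1/2<a<1$. The averaging below is an analogue of the arcsine averaging over quadratic curvatures in [2].

We also need the elementary bounds

$$
\log\max(u,1)-2\le\ell(u)\le\log\max(u,1)\qquad(u\in\mathbb R).\tag{20}
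$$

The upper bound is immediate from (12). For the lower bound, use $\ell(u)\ge-6/5$ when $u\le2$ and $u-1\ge u/2$ when $u>2$, together with $\log2<0.8$.

For $0<t\le1$, set $\lambda_1=10^{-3}$ and $\lambda_0=t\lambda_1$. Let $\Lambda$ have density $a\lambda_0^ay^{-1-a}$ on $[\lambda_0,\infty)$. We write $\mathbb E_t$ for expectation when

$$
\lambda=\min(\Lambda,\lambda_1)
$$

and $\theta$ is independent of $\Lambda$ and uniform on $[0,1)$.

**Lemma 4.1.** *For every real number $\eta$,*

$$
\mathbb E_t\,\ell(\lambda\eta)\ge-4t^a+a\lambda_0\eta\,\mathbf 1_{\{0\le\lambda_0\eta\le1\}}.\tag{21}
$$

*Proof.* If $\eta\le0$, the left side is zero and the claim holds. Otherwise put $r=\lambda_0\eta$. A change of variable gives

$$
\mathbb E_t\,\ell(\Lambda\eta)=ar^a\int_r^\infty\ell(u)u^{-1-a}\,du.\tag{22}
$$

The score is nonpositive up to $u_*=1+e^{23/20}$ and positive afterward. The integral in (22) is therefore at least $J$ for $r\le u_*$, and it is positive for $r>u_*$. For $r\le1$, it equals

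$$
J+\frac9{20}\int_0^ru^{-a}\,du=J+r^{1-a}.
$$

By (19), the expectation (22) is always nonnegative, and it is at least $ar$ when $r\le1$.

It remains to account for the cutoff at $\lambda_1$. The event $\Lambda>\lambda_1$ has probability $t^a$. On that event, (20) gives

$$
\ell(\Lambda\eta)-\ell(\lambda\eta)\le2+\log(\Lambda/\lambda_1).
$$

The conditional mean of the right side is $2+1/a<4$. Off that event $\lambda=\Lambda$, so (21) follows. $\square$

**Proposition 4.2.** *Let $h\in\mathbb R^N$ and $0<t\le1$. There are $\lambda\in[\lambda_0,\lambda_1]$, $\theta\in[0,1)$ and $x_0\in(0,1]$ such that gradient descent on $f_{\lambda,\theta}$ satisfies*

$$
|x_N|\ge\frac18\exp\Bigl(-4Nt^a+a\lambda_0\sum_{i:\ 0\le\lambda_0h_i\le1}h_i\Bigr).\tag{23}
$$

*Proof.* Apply Proposition 3.1 with $z=1$. The exponent in (16) is a bounded measurable function of $(\lambda,\theta)\in[\lambda_0,\lambda_1]\times[0,1)$. Its term $\xi$ has mean zero for each $\lambda$. By Lemma 4.1, its mean under $\mathbb E_t$ is at least the exponent in (23).

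Choose a pair $(\lambda,\theta)$ at which the exponent is no smaller than its mean. The point (16) is the last iterate from some $x_0\in[0,1]$. That point is nonzero, so $x_0\ne0$. $\square$

*Proof of Theorem 1.1.* Take $t=(4N)^{-20/11}$, so that $4Nt^a=1$. Proposition 4.2 gives $|x_N|\ge1/(8e)$. By (9),

$$
f_{\lambda,\theta}(x_N)\ge\frac{(4N)^{-20/11}}{768000\,e^2}>10^{-8}N^{-20/11},
$$

since $4^{20/11}<16$ and $e^2<8$.

In dimension $d$, use the function

$$
f_{\lambda,\theta}(x^{(1)})+\frac12\sum_{j=2}^d(x^{(j)})^2\tag{24}
$$

and start on the first coordinate axis. The iterates remain on that axis and have the same objective values as before. This proves (5). $\square$

## 5 Strong convexity and a single slow trajectory

Throughout this section, $t=\kappa_0/\kappa$. Then $\lambda_0/5000=1/\kappa$, so Lemma 2.1 places $f_{\lambda,\theta}$ in $\mathcal F_{1,\kappa}$ for every $\lambda\in[\lambda_0,\lambda_1]$. Its extension (24) belongs to $\mathcal F_{d,\kappa}$.

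*Proof of Theorem 1.2(i).* As in [6, §2.1], we remove a constant factor by repeating the schedule. After $r$ repetitions, the guaranteed contraction is $\varepsilon^r$. Proposition 4.2, applied to these $rN$ steps, gives

$$
\varepsilon^r\ge\tfrac18\exp(-4rNt^a).
$$

Take $r$th roots and let $r\to\infty$ to obtain (6). $\square$

The initial point in Proposition 4.2 depends on the horizon. To obtain one point for an infinite schedule, we use nested covering intervals, as in Li and Yorke [8]. For $v\ne0$, let $D(v)$ be the closed segment joining $v/6$ and $v$.

**Lemma 5.1** (Covering away from zero). *Suppose that a list of steps on $f_{\lambda,\theta}$, with composite map $T$, carries $v$ to $w\ne0$. Then $T(D(v))\supseteq D(v')$ for some $v'$ with $v'/w\ge1$.*

*Proof.* By (3) and (4), $T(6x)=6T(x)$. Let $s$ be the sign of $w$ and put $M=\max_{D(v)}sT$. The segments $6^{-j}D(v)$, $j\ge0$, cover $[0,v]\setminus\{0\}$. Since $sT$ takes the value $|w|$ on one of them, $M\ge|w|$. Also,

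$$
sT(v/6)=sT(v)/6\le M/6.
$$

By continuity, $sT$ takes every value in $[M/6,M]$ on $D(v)$. Take $v'=sM$. $\square$

*Proof of Theorem 1.2(ii).* Divide the schedule into blocks, the $k$th consisting of the indices $(k-1)^2<i\le k^2$. Fix $(\lambda,\theta)$ for the moment. Starting from $w_0=1$, apply Proposition 3.1 to successive blocks. Block $k$ then carries $w_{k-1}$ to a point $w_k$ with

$$
|w_k|=8^{-k}e^{Y_k},\qquad Y_k=\sum_{i\le k^2}\ell(\lambda h_i)+\sum_{j\le k}\xi_j(\lambda,\theta).
$$

The signs of the $w_k$ do not depend on $\theta$. Consequently each $\xi_j$ has integral zero in $\theta$.

Induction with Lemma 5.1 gives points $v_k$ with $v_0=1$ and $v_k/w_k\ge1$, such that the image of $D(v_{k-1})$ under block $k$ contains $D(v_k)$. The sets

$$
\{x_0\in[1/6,1]:x_{j^2}\in D(v_j)\text{ for }1\le j\le k\}
$$

are thus nonempty, compact and decreasing in $k$. A point in their intersection satisfies

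$$
\log|x_{k^2}|\ge Y_k-k\log8-\log6\qquad(k\ge1).\tag{25}
$$

We now choose $(\lambda,\theta)$. Lemma 4.1 gives $\mathbb E_tY_k\ge-4k^2t^a$. By (20) and the bounds on the $\xi_j$, any two values of $Y_k$ on $[\lambda_0,\lambda_1]\times[0,1)$ differ by at most $k^2(4+\log(1/t))$. Hence the variables

$$
Z_k=(Y_k-\mathbb E_tY_k)/k^2
$$

are uniformly bounded and have mean zero. The reverse Fatou inequality gives $\mathbb E_t\limsup_kZ_k\ge0$. Some pair $(\lambda,\theta)$ therefore has $\limsup_kY_k/k^2\ge-4t^a$. For this pair, (25) implies (7). $\square$

## 6 Schedules independent of the horizon

The argument follows the outline of [10, §4.1], with Proposition 4.2 in place of the estimate obtained there from quadratics.

*Proof of Theorem 1.3.* Bell [3, Lemma 6.2] shows that replacing every negative step by zero cannot increase $W_{n,1}$. We may therefore assume $h_i\ge0$ for all $i$. Write

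$$
\omega_n=W_{n,1}(h_1,\dots,h_n),\qquad S_n=\sum_{i\le n}h_i,\qquad q=\frac{20}{31},
$$

and suppose that $\omega_n=o(n^{-2q})$.

We use two known inequalities, found in [3, §1] and [10, Lemma 3.1]:

$$
\omega_n\ge\frac1{2(1+2S_n)},\qquad h_n\le1+(1+S_{n-1})\sqrt{2\omega_n}.\tag{26}
$$

Both follow by taking $f(0)=0$, $f'(x)=\min(x,\tau)$ and $x_0=1$. The choice $\tau=1/(1+2S_n)$ gives $f(x_n)=\tau/2$. The choice $\tau=1/(1+S_{n-1})$ gives $x_{n-1}=\tau$ and $f(x_n)=\tau^2(h_n-1)^2/2$.

By induction, the second inequality in (26) implies $1+S_n\le(n+1)\prod_{i\le n}(1+\sqrt{2\omega_i})$. Therefore

$$
\log(1+S_n)=O(n^{1-q})=o(n^q).\tag{27}
$$

Put $b_n=S_n/n^q$. The first inequality in (26) gives $b_n/n^q\to\infty$. The second gives a constant $K\ge1$ such that $h_n\le K(1+b_n)$ for every $n$.

There are infinitely many $n$ with $b_n=\max_{i\le n}b_i\ge1000$. For such $n$, take

$$
\lambda_0=\frac1{2Kb_n},\qquad t=1000\lambda_0\le1.
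$$

All of the first $n$ steps satisfy $0\le\lambda_0h_i\le1$. Proposition 4.2 and (9) now give

$$
\log\omega_n\ge\log\frac{\lambda_0}{768}-8nt^a+\frac aKn^q.
$$

The first term on the right is $o(n^q)$ by (27). The second is also $o(n^q)$, because $t=o(n^{-q})$ and $1-aq=q$. Thus $\omega_n\to\infty$ along these indices, contrary to the assumption. $\square$

## 7 Rational certification

We prove (19). The integral converges absolutely, since $\ell(u)=O(u)$ at zero and $\ell(u)=O(\log u)$ at infinity. Substituting $u=2v$ gives

$$
a2^aJ=a\int_0^\infty\ell(2v)v^{-1-a}\,dv.
$$

The long steps contribute, after integration by parts and expansion of a geometric series,

$$
a\int_1^\infty\Bigl(\log(2v-1)-\frac{23}{20}\Bigr)v^{-1-a}\,dv=\int_1^\infty\frac{v^{-a}}{v-1/2}\,dv-\frac{23}{20}=\sum_{j\ge0}\frac{2^{-j}}{j+a}-\frac{23}{20}.\tag{28}
$$

All terms of the series are positive, and its first seven terms give

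$$
\frac{20}{11}+\frac{10}{31}+\frac5{51}+\frac5{142}+\frac5{364}+\frac5{888}+\frac5{2096}>2.295.\tag{29}
$$

The linear term in the score of a short step subtracts

$$
\frac{9a}{10}\int_0^1v^{-a}\,dv=\frac{11}{10}.\tag{30}
$$

For the remaining term, the weighted arithmetic–geometric mean inequality gives $v^{-1-a}\le(1-a)v^{-1}+av^{-2}$. Together with (13), this bounds the amount subtracted by

$$
\frac{3a}4\int_{3/5}^1\Bigl(v-\frac35\Bigr)v^{-1-a}\,dv\le\frac{33}{80}\Bigl(\frac7{25}\log\frac53-\frac1{25}\Bigr)<0.043.\tag{31}
$$

Combining (28)–(31), we obtain

$$
a2^aJ>2.295-1.15-1.1-0.043=0.002>0.
$$

This proves (19) and completes the proofs of Theorems 1.1–1.3. $\square$
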